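# Solving problems with active constraints by an inertial projected forward-backward algorithm with decreasing trial steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a classifier with restricted weights leads to minimizing a convex sum $f+g$ over a closed convex set $\Omega$. Cholamjiak et al. proved weak convergence of an inertial projected forward-backward algorithm with linesearch, assuming that $\nabla f$ is uniformly continuous on bounded sets. Their theorem also needs an unconstrained minimizer in $\Omega$, stepsizes bounded away from zero, and summable inertia. We remove these three requirements by allowing the first trial step $\sigma_n$ of the linesearch to be nonincreasing. The inertia only has to stay eventually below an explicit constant.

Suppose that the problem has a solution, $\sum\sigma_n=\infty$ and $\sum\Phi(\sigma_n)<\infty$, where $\Phi(\sigma)$ is a local penalty gap that is always $o(\sigma)$. Then weighted averages of the iterates converge weakly to a solution. So do the iterates if, for example, $(n\sigma_n)$ is nondecreasing or the space is finite-dimensional. Neither a Lagrange multiplier nor strong duality is assumed. For the finite-dimensional problems satisfying a Hölder bound of a given exponent in $(0,1)$, and without inertia, the resulting step conditions are necessary and sufficient. If the optimal value is known, a halving rule gives weak convergence of the iterates for every solvable problem.

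*2020 Mathematics Subject Classification.* 65K05, 90C25, 90C30.

*Key words and phrases.* constrained convex minimization; projected forward-backward algorithm; linesearch; inertia; duality gap.

## 1. Introduction

The strength class of a clay brick can be predicted from quantities such as water absorption and firing temperature. Cholamjiak, Lawanwadeekul, Kankam, Cholamjiak and Jun-on [10] train such a predictor by minimizing a regularized loss $f+g$ over a set $\Omega$ of admissible weights. Each iteration of their algorithm extrapolates, takes two forward-backward steps, and projects onto $\Omega$. No Lipschitz constant is needed, and $g$ and $\Omega$ are handled separately.

Their main result, [10, Theorem 3.4], gives weak convergence to a point of $\operatorname{argmin}(f+g)\cap\Omega$. It therefore applies only when the constraint does not change the optimal value. Otherwise we call the constraint *active*, and the algorithm can then converge to a wrong point (Example 4.1).

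In this paper we treat active constraints with the same iteration. The only new ingredient is that the linesearch may start from a value that decreases with $n$.

- Theorem 3.6 proves convergence under a summability condition on these trial steps. It concerns averages in general, and the iterates under any one of three side conditions. Its constant-step case already contains [10, Theorem 3.4], with no lower bound on the accepted steps and with small nonsummable inertia.
- Theorem 3.7 drops the summability condition. If the optimal value is known, an adaptive rule makes the iterates converge weakly on every solvable problem. If $\Omega$ is bounded, a fixed schedule makes all weak cluster points solutions.
- Corollary 3.8 gives one schedule that works for every solvable finite-dimensional problem with semialgebraic $g$ and $\Omega$. This includes problems on which Davis–Yin splitting diverges (Example 4.2).
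- Theorem 4.3 shows that the step conditions cannot be weakened on Hölder classes of exponent less than one.

Section 2 reviews earlier work and introduces the penalty gap. Section 3 proves the convergence theorems, and Section 4 contains the examples. Section 5 returns to the classification models, and Section 6 concludes.

## 2. Mathematical Background

Let $H$ be a real Hilbert space and let $\Omega\subset H$ be nonempty, closed and convex. As in [10], $f:H\to\mathbb R$ is convex and Fréchet differentiable, $\nabla f$ is uniformly continuous on bounded sets, and $g:H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. In particular, $\nabla f$ is bounded on bounded sets. We put $F=f+g$ and consider
$$m=\min_{x\in\Omega}F(x).\tag{2.1}$$
**Throughout, $m$ is finite and the solution set $S$ is nonempty.** We fix $\bar x\in S$ and write
$$d(x)=\operatorname{dist}(x,\Omega),\qquad t^+=\max\{t,0\},\qquad T_\alpha x=\operatorname{prox}_{\alpha g}(x-\alpha\nabla f(x)).$$
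The implicit hypothesis of [10, Theorem 3.4] is
$$\operatorname{argmin}_HF\cap\Omega\ne\emptyset.\tag{2.2}$$

For $\Omega=H$, Bello Cruz and Nghia [6] proved in 2016 that the forward-backward method with linesearch converges weakly without a lower bound on the steps; see also Salzo [19]. In 2019, Kankam, Pholasa and Cholamjiak [13] introduced the two-step linesearch used below. Nonsummable inertia goes back to Alvarez and Attouch [1]. For $\Omega=H$ and a Lipschitz gradient, even the FISTA iterates are now known to converge weakly; see the account in [5].

Active constraints can be handled by the splitting of Davis and Yin [11], its linesearch version [16], or projective splitting [12]. The convergence theorems for these methods require a *multiplier*, that is,
$$0\in\partial F(x)+N_\Omega(x)\quad\text{for some }x,\tag{2.3}$$
where $N_\Omega$ is the normal cone. Without (2.3), Ryu, Liu and Yin [18] obtained approximate feasibility and optimality for Douglas–Rachford splitting under strong duality.

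Vanishing steps offer another route. In 1979, Passty [15] proved weak convergence of averages for steps in $\ell^2\setminus\ell^1$, when the sum of the operators is maximal monotone and has a zero. The weak convergence theorems for the penalty and diagonal methods of [4, 8] also use qualification conditions.

The closest result to ours is due to Attouch, Cabot and Czarnecki [3]. They prove weak convergence of continuous-time penalty flows under an integrability condition on the optimal value of the penalized problem, a quantity introduced by Cabot [9]. We use a local version of that quantity, the **penalty gap**
$$\Phi(\sigma)=\sup_{\|y-\bar x\|\le1}\big\{\sigma(m-F(y))-d(y)^2\big\},\qquad\sigma>0.$$
It is nonnegative, and it is finite because $F$ is bounded below on bounded sets. The localization matters: in Example 4.2 the supremum over all of $H$ is infinite.

We will often use the following consequence of weak lower semicontinuity.

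**(W)** If $(v_k)$ is bounded and $d(v_k)\to0$, then $\liminf F(v_k)\ge m$. If also $\limsup F(v_k)\le m$, every weak cluster point of $(v_k)$ lies in $S$.

**Lemma 2.1** (cf. [6]). *For $w\in H$ and $0<\alpha\le\alpha'$,*
$$\|T_\alpha w-w\|\le\|T_{\alpha'}w-w\|\le\frac{\alpha'}{\alpha}\|T_\alpha w-w\|.$$

*Proof.* Put $a=w-T_\alpha w$ and $a'=w-T_{\alpha'}w$. Monotonicity of $\partial g$ gives $\langle a/\alpha-a'/\alpha',a'-a\rangle\ge0$. By the Cauchy–Schwarz inequality, $(\|a\|/\alpha-\|a'\|/\alpha')(\|a'\|-\|a\|)\ge0$, which is the claim. □

For $\gamma\in(0,1]$, we say that the problem satisfies $(H_\gamma)$ if, for some $K>0$,
$$m-F(y)\le K\,d(y)^\gamma\qquad\text{whenever }\|y-\bar x\|\le1.$$

**Lemma 2.2.**

1. *For $A\ge1$, $\sigma>0$ and $y\in H$,*
$$A\sigma(m-F(y))\le d(y)^2+\big(A^2+\|y-\bar x\|^2\big)\Phi(\sigma).$$
*In particular, changing $\bar x$ changes $\Phi$ by at most a constant factor.*
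2. *$\Phi(\sigma)=o(\sigma)$ as $\sigma\to0$.*
3. *For each $\sigma>0$, $\Phi(\sigma)=0$ if and only if (2.2) holds.*
4. *$(H_\gamma)$ implies $\Phi(\sigma)\le(K\sigma)^{2/(2-\gamma)}$.*
5. *If (2.3) holds at $\bar x$, then $(H_1)$ holds. If $\dim H<\infty$ and $g,\Omega$ are semialgebraic, then $(H_\gamma)$ holds for some $\gamma$.*

*Proof.* (1) We may assume $F(y)<m$. Put $L=\max\{A,\|y-\bar x\|\}$ and $y'=\bar x+(y-\bar x)/L$. Convexity gives $m-F(y')\ge(m-F(y))/L$ and $d(y')\le d(y)/L$. Hence $L\sigma(m-F(y))\le d(y)^2+L^2\Phi(\sigma)$.

(2) Otherwise there are $\epsilon>0$, $\sigma_k\to0$ and bounded $y_k$ with $m-F(y_k)\ge\epsilon+d(y_k)^2/\sigma_k$. The left side is bounded above, so $d(y_k)\to0$. This contradicts (W).

(3) Condition (2.2) says that $F\ge m$ on $H$, which gives $\Phi=0$. For the converse, let $A\to\infty$ in (1).

(4) The expression $K\sigma t^\gamma-t^2$ is positive only for $t<(K\sigma)^{1/(2-\gamma)}$. There it is at most $(K\sigma)^{2/(2-\gamma)}$.

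(5) If $\nu\in N_\Omega(\bar x)$ and $-\nu\in\partial F(\bar x)$, then
$$m-F(y)\le\langle\nu,y-\bar x\rangle\le\langle\nu,y-P_\Omega y\rangle\le\|\nu\|\,d(y).$$

For the second claim we use the Łojasiewicz inequality [7, Corollary 2.6.7]: if $\varphi,\psi$ are continuous semialgebraic functions on a compact semialgebraic set, and $\psi$ vanishes wherever $\varphi$ does, then $|\psi|\le C|\varphi|^\gamma$ for some $C>0$ and $\gamma\in(0,1]$.

Let $U$ be the closed unit ball about $\bar x$, and put
$$Q=\{(y,t):y\in U,\ g(y)\le t\le m-\min_Uf\},\qquad Q_0=Q\cap(\Omega\times\mathbb R).$$
Both sets are compact and semialgebraic, and both contain $(\bar x,g(\bar x))$. Thus $\operatorname{dist}((y,t),Q_0)\le Cd(y)^\gamma$ on $Q$. If $y\in U$ and $F(y)\le m$, then $(y,g(y))\in Q$. Choose $(p,t)\in Q_0$ within distance $Cd(y)^\gamma$ of it. With $L$ a Lipschitz constant of $f$ on $U$,
$$m\le f(p)+t\le F(y)+(L+1)C\,d(y)^\gamma.\qquad\square$$

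## 3. Main Theorem

Fix $\theta\in(0,1)$ and $\delta\in(0,1/4)$. We state the linesearch of [10] in the form used in its convergence proof.

**Linesearch 3.1.** Given $w\in H$ and $\sigma>0$, return the first $\alpha\in\{\sigma,\sigma\theta,\sigma\theta^2,\dots\}$ for which $y=T_\alpha w$ and $z=T_\alpha y$ satisfy
$$\alpha\max\{\|\nabla f(z)-\nabla f(y)\|,\|\nabla f(y)-\nabla f(w)\|\}\le\delta(\|z-y\|+\|y-w\|).\tag{3.1}$$

Following an idea of [6], we extract small subgradients from rejected steps.

**Lemma 3.2.**

1. *Let $(w_k)$, $(\alpha_k)$ and $y_k=T_{\alpha_k}w_k$ be bounded, and let (3.1) fail at every $(w_k,\alpha_k)$. If $\alpha_k\to0$ or $y_k-w_k\to0$, then $y_k-w_k\to0$ and there are $\xi_k\in\partial F(y_k)$ with $\xi_k\to0$.*
2. *Linesearch 3.1 terminates for every $w\in H$.*

*Proof.* (1) Put $z_k=T_{\alpha_k}y_k$, and let $M_k$ be the maximum in (3.1). Since proximal maps are nonexpansive,
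$$\|z_k-y_k\|\le\|y_k-w_k\|+\alpha_k\|\nabla f(y_k)-\nabla f(w_k)\|.$$
So $(z_k)$ and $(M_k)$ are bounded. Failure of (3.1) gives $\delta\|y_k-w_k\|<\alpha_kM_k$, so $y_k-w_k\to0$ in both cases. Uniform continuity gives $z_k-y_k\to0$ and then $M_k\to0$. The vector
$$\xi_k=\frac{w_k-y_k}{\alpha_k}+\nabla f(y_k)-\nabla f(w_k)\in\partial F(y_k)$$
has norm at most $(1+1/\delta)M_k$.

(2) Suppose all the steps $\sigma\theta^k$ are rejected. By Lemma 2.1, part (1) applies with $w_k=w$. Since $\partial F$ has closed graph, $0\in\partial F(w)$. But then $y=z=w$ and (3.1) holds, a contradiction. □

**Algorithm 3.3.**

**Initialization.** Take $x_0,x_1\in H$, numbers $\beta_n\ge0$, and trial steps $\sigma_1\ge\sigma_2\ge\dots>0$.

**Step 1.** Put $w_n=x_n+\beta_n(x_n-x_{n-1})$.

**Step 2.** Obtain $\alpha_n$ from Linesearch 3.1 at $(w_n,\sigma_n)$. Put $y_n=T_{\alpha_n}w_n$ and $z_n=T_{\alpha_n}y_n$.

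**Step 3.** Put $x_{n+1}=P_\Omega z_n$, increase $n$ by one, and go to Step 1.

Algorithm 3.3 of [10] is the case of constant $\sigma_n$, with $\beta_n=(1-\eta_n)\theta_n$ in its notation. We omit its stopping test $y_n=z_n$, which may hold at a point outside $\Omega$.

Put $\kappa=(1-4\delta)/(3-4\delta)$. **In this section we assume** that, for some $b\in(0,1)$ and $n_0\ge2$,
$$\beta_n\le b\quad(n\ge n_0),\qquad c:=\frac{\kappa(1-b)^2-b(1+b)}{16}>0.\tag{3.2}$$
This holds whenever $\beta_n\to0$. For $\delta=1/8$ it allows any sequence in $[0,1/8]$.

We use the notation
$$\Delta_n=\|x_n-x_{n-1}\|,\qquad \ell_n=\|w_n-y_n\|+\|y_n-z_n\|+\|z_n-x_{n+1}\|,\qquad r_n=\ell_n+\Delta_{n+1},$$
$$u_n=\frac{y_n+z_n}{2},\qquad a_n=r_n^2+\alpha_n(F(u_n)-m)^+,\qquad\varepsilon_n=\big(4\sigma_n(m-F(u_n))-2cr_n^2\big)^+.$$
Note that $d(u_n)\le\|u_n-x_{n+1}\|\le\ell_n$ and $\|u_n-x_n\|\le r_n$.

The next estimate allows comparison points outside $\Omega$. Its treatment of inertia follows [1], with the weights of Attouch and Cabot [2].

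**Lemma 3.4.** *For $p\in\operatorname{dom}g$ and $n\ge n_0$ there are numbers $E_n(p)$ such that*
$$E_n(p)\ge\tfrac12\|x_n-p\|^2,\qquad\big|E_n(p)-\|x_n-p\|^2\big|\le\Delta_n\|x_n-p\|+\tfrac12\Delta_n^2,\tag{3.3}$$
$$E_{n+1}(p)+ca_n\le E_n(p)+\frac2c\big[\sigma_n(F(p)-m)^++d(p)^2\big]+2\varepsilon_n.\tag{3.4}$$
*Moreover,*
$$\varepsilon_n\le\frac{16}{c}\big(1+\|x_n-\bar x\|^2\big)\Phi(\sigma_n)\qquad\text{whenever }\Phi(\sigma_n)\le\tfrac12.\tag{3.5}$$

*Proof.* **One iteration.** For $y=T_\alpha w$, convexity gives
$$g(p)\ge g(y)+\Big\langle\frac{w-y}{\alpha}-\nabla f(w),\,p-y\Big\rangle,$$
$$f(p)\ge f(y)+\langle\nabla f(y),w-y\rangle+\langle\nabla f(w),p-w\rangle.$$
Adding these and multiplying by $2\alpha$, we get
$$\|y-p\|^2\le\|w-p\|^2-\|y-w\|^2+2\alpha(F(p)-F(y))+2\alpha\|\nabla f(y)-\nabla f(w)\|\,\|y-w\|.$$
Apply this to $(w_n,y_n)$ and to $(y_n,z_n)$. By (3.1), the two gradient terms add up to at most $4\delta(\|y_n-w_n\|^2+\|z_n-y_n\|^2)$. Also $F(y_n)+F(z_n)\ge2F(u_n)$.

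Since $\langle z_n-x_{n+1},P_\Omega p-x_{n+1}\rangle\le0$,
$$\|x_{n+1}-p\|^2\le\|z_n-p\|^2-\|z_n-x_{n+1}\|^2+2\ell_nd(p).$$
By the Cauchy–Schwarz inequality,
$$(1-4\delta)\big(\|y_n-w_n\|^2+\|z_n-y_n\|^2\big)+\|z_n-x_{n+1}\|^2\ge\kappa\ell_n^2.$$
Combining these estimates, for all $n\ge1$,
$$\|x_{n+1}-p\|^2\le\|w_n-p\|^2-\kappa\ell_n^2+R_n,\qquad R_n:=4\alpha_n(F(p)-F(u_n))+2\ell_nd(p).\tag{3.6}$$

**The energy.** Put $\kappa'=\kappa-8c\in(0,1)$ and $\mu=1+b+\kappa'(1-b)\le2$. By (3.2),
$$\kappa'(1-b)-b\mu=\kappa'(1-b)^2-b(1+b)\ge8c.\tag{3.7}$$
In particular, $\mu-1\ge b+b(1+b)/(1-b)=2b/(1-b)$. For $n\ge n_0$ define
$$\tau_n=\sum_{j\ge n}\prod_{i=n}^j\beta_i,\qquad\omega_n=1+\tau_{n+1}.$$
Then $\tau_n=\beta_n\omega_n$ and $\tau_n\le b/(1-b)\le(\mu-1)/2\le1/2$. Hence $\tau_{n+1}\le b\omega_n$ and $1\le\omega_n\le2$. With $h_n=\|x_n-p\|^2$, set
$$\begin{aligned}E_n(p)&=h_n+\tau_n(h_n-h_{n-1}+\mu\Delta_n^2)\\&=h_n+2\tau_n\langle x_n-p,x_n-x_{n-1}\rangle+\tau_n(\mu-1)\Delta_n^2.\end{aligned}$$
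The second expression gives (3.3), because $2\tau_n^2\le\tau_n(\mu-1)\le1/2$.

Next,
$$\|w_n-p\|^2=h_n+\beta_n(h_n-h_{n-1})+\beta_n(1+\beta_n)\Delta_n^2,$$
$$\ell_n^2\ge\|x_{n+1}-w_n\|^2\ge(1-\beta_n)\Delta_{n+1}^2-\beta_n(1-\beta_n)\Delta_n^2.$$
Insert these in (3.6), writing $\kappa=\kappa'+8c$. Since $1+\beta_n+\kappa'(1-\beta_n)\le\mu$,
$$h_{n+1}-h_n\le\beta_n(h_n-h_{n-1}+\mu\Delta_n^2)-\kappa'(1-b)\Delta_{n+1}^2-8c\ell_n^2+R_n.$$
Now $E_{n+1}(p)=h_n+\omega_n(h_{n+1}-h_n)+\mu\tau_{n+1}\Delta_{n+1}^2$. Using $\tau_{n+1}\le b\omega_n$, (3.7) and $r_n^2\le2\ell_n^2+2\Delta_{n+1}^2$, we obtain
$$E_{n+1}(p)\le E_n(p)+\omega_n(R_n-4cr_n^2).$$
We have $\alpha_n\le\sigma_n$, $\ 4\sigma_n(m-F(u_n))^+\le2cr_n^2+\varepsilon_n$ and $2\ell_nd(p)\le cr_n^2+d(p)^2/c$. Therefore
$$R_n-4cr_n^2\le-cr_n^2-4\alpha_n(F(u_n)-m)^++4\sigma_n(F(p)-m)^++d(p)^2/c+\varepsilon_n.$$
Since $1\le\omega_n\le2$ and $c<1/4$, this proves (3.4).

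**The error term.** Lemma 2.2(1) with $A=4/c$ and $y=u_n$ gives
$$4\sigma_n(m-F(u_n))\le cr_n^2+c\big(16c^{-2}+2\|x_n-\bar x\|^2+2r_n^2\big)\Phi(\sigma_n),$$
and (3.5) follows. □

To control the last iterate, we compare it with a point computed earlier. This device is known from last-iterate estimates for subgradient methods [20, 14]. Here the earlier point may be infeasible, and it may be a point that the linesearch rejected. Define
$$(v_n,\zeta_n)=\begin{cases}(u_n,\,0)&\text{if }\alpha_n=\sigma_n,\\ \big(T_{\alpha_n/\theta}w_n,\ (F(T_{\alpha_n/\theta}w_n)-m)^+\big)&\text{if }\alpha_n<\sigma_n,\end{cases}$$
$$B_n=\sigma_n(F(v_n)-m)^++\|v_n-x_{n+1}\|^2+\Delta_{n+1}^2.$$
By Lemma 2.1, $\|v_n-w_n\|\le\ell_n/\theta$. So, with $C_0=(1+1/\theta)^2$,
$$\|v_n-x_{n+1}\|^2\le C_0\ell_n^2,\qquad B_n\le C_0a_n+\sigma_n\zeta_n.\tag{3.8}$$

**Lemma 3.5.**

1. *For $n_0\le k<N$,*
$$\|x_N-v_k\|^2\le\frac4c(N-k)B_k+4\sum_{j=k}^{N-1}\varepsilon_j.\tag{3.9}$$
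2. *If $(x_n)$ and $(r_n)$ are bounded, and $r_n\to0$ or $\sigma_n\to0$, then $\zeta_n\to0$.*
3. *Suppose $\sum_{n:\,\varepsilon_n>0}\Phi(\sigma_n)<\infty$. Then $\sum\varepsilon_n<\infty$, $\sum a_n<\infty$, $\zeta_n\to0$, and $\lim\|x_n-p\|$ exists for every $p\in S$.*
4. *Under the hypothesis of (3), suppose that for all large $N$ there is $k=k(N)<N$ such that, as $N\to\infty$,*
$$k\to\infty,\qquad B_k/\sigma_k\to0,\qquad(N-k)\sigma_k=O(1).\tag{3.10}$$
*Then $(x_n)$ converges weakly to a point of $S$.*

*Proof.* (1) Take $p=v_k$ in (3.4). At every index $j\ge k$ the square bracket is at most $B_k$, since $\sigma_j\le\sigma_k$ and $x_{k+1}\in\Omega$. By (3.3), $E_{k+1}(v_k)\le2B_k$. Sum over $k<j<N$ and use (3.3) again.

(2) Suppose $\alpha_n<\sigma_n$ infinitely often. Along these indices the step $\alpha_n/\theta\le\sigma_n$ was rejected, and Lemma 3.2(1) applies. It gives $\xi_n\in\partial F(v_n)$ with $\xi_n\to0$. Hence $\zeta_n\le\|\xi_n\|\,\|v_n-\bar x\|\to0$.

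(3) Put $\varphi_n=\Phi(\sigma_n)$ if $\varepsilon_n>0$, and $\varphi_n=0$ otherwise. By (3.3)–(3.5), for large $n$,
$$1+2E_{n+1}(\bar x)\le(1+64\varphi_n/c)\,(1+2E_n(\bar x)).$$
Thus $(x_n)$ is bounded, and $\sum\varepsilon_n<\infty$ by (3.5). For $p\in S$, (3.4) reads $E_{n+1}(p)+ca_n\le E_n(p)+2\varepsilon_n$. So $E_n(p)$ converges and $\sum a_n<\infty$. In particular $r_n\to0$. The remaining claims follow from (3.3) and part (2).

(4) By (3.10), $(N-k)B_k\to0$, so $x_N-v_k\to0$ by (3.9). Also $F(v_k)-m\le B_k/\sigma_k\to0$. By (W), all weak cluster points of $(x_n)$ lie in $S$.

We finish with Opial's argument. For $p,p'\in S$, part (3) shows that $\langle x_n,p-p'\rangle$ converges. If both points are weak cluster points, then $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, so $p=p'$. □

To find indices satisfying (3.10), we use the following consequence of (3.8). For every finite nonempty set $W$ of indices,
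$$\min_{k\in W}\frac{B_k}{\sigma_k}\le C_0\,\frac{\sum_{k\in W}a_k}{\sum_{k\in W}\sigma_k}+\max_{k\in W}\zeta_k.\tag{3.11}$$

**Theorem 3.6.** *Let $(x_n)$ be generated by Algorithm 3.3. Assume that $S\ne\emptyset$, that (3.2) holds, and that*
$$\sum_n\sigma_n=\infty,\qquad\sum_n\Phi(\sigma_n)<\infty.\tag{3.12}$$
*Then the following hold.*

1. *The limit $\lim\|x_n-p\|$ exists for each $p\in S$, and $\sum\|x_{n+1}-x_n\|^2<\infty$. The averages $\hat x_N=\sum_{k=1}^N\sigma_kx_{k+1}\big/\sum_{k=1}^N\sigma_k$ converge weakly to some $x^*\in S$.*
2. *The whole sequence $(x_n)$ converges weakly to $x^*$ under any one of these conditions:*
   - *(a) $(n\sigma_n)$ is nondecreasing;*
   - *(b) $\dim H<\infty$;*
   - *(c) $\Omega\cap\overline{\operatorname{dom}g}=\overline{\Omega\cap\operatorname{dom}g}$, as is the case when $\operatorname{dom}g$ is closed.*
3. *If the constraint is active, then $\alpha_n=\sigma_n$ for all large $n$, and*
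$$\sum_n\big(\sigma_n|F(u_n)-m|+d(u_n)^2\big)<\infty.$$

*Proof.* Lemma 3.5(3) applies. In particular, $(x_n)$ is bounded and $r_n\to0$.

(1) Only the claim about averages remains. Let $\hat v_N$ be the corresponding averages of the $v_k$. By (3.8), convexity and $\sum\sigma_k=\infty$,
$$\hat x_N-\hat v_N\to0,\qquad F(\hat v_N)-m\le\frac{\sum_{k\le N}B_k}{\sum_{k\le N}\sigma_k}\to0.$$
Since $\hat x_N\in\Omega$, (W) shows that every weak cluster point of $(\hat x_N)$ lies in $S$.

For $p,p'\in S$, the sequences $\langle x_n,p-p'\rangle$ and $\langle\hat x_n,p-p'\rangle$ have the same limit. As in Lemma 3.5(4), at most one point of $S$ is a weak cluster point of $(x_n)$ or of $(\hat x_n)$; this is Passty's form of Opial's argument [15]. Hence $\hat x_N\rightharpoonup x^*\in S$, and any weak cluster point of $(x_n)$ that lies in $S$ equals $x^*$.

(2a) For $N\ge2$ put $L=\lceil\sigma_1/(4\sigma_N)\rceil$ and $W_N=\{N-L,\dots,N-1\}$. Since $N\sigma_N\ge\sigma_1$, we have $L\le\lceil N/4\rceil\le N/2$. For $k\in W_N$ it follows that $\sigma_N\le\sigma_k\le N\sigma_N/k\le2\sigma_N$. Therefore
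$$\sum_{k\in W_N}\sigma_k\ge\sigma_1/4,\qquad(N-k)\sigma_k\le2L\sigma_N\le3\sigma_1\quad(k\in W_N).$$
By (3.11), a minimizer of $B_k/\sigma_k$ over $W_N$ satisfies (3.10). Apply Lemma 3.5(4).

(2b) and (2c) Put
$$\lambda_n=\frac1n+\sup_{j\ge n}\zeta_j+\Big(C_0\sum_{j\ge n}a_j\Big)^{1/2},$$
so that $\lambda_n\to0$. If $j\ge n$ and $B_j>2\lambda_n\sigma_j$, then $\lambda_n\sigma_j\le C_0a_j$ by (3.8). The sum of $\sigma_j$ over all such $j$ is therefore at most $\lambda_n$. Since $\sum\sigma_j=\infty$, there is a first index $j(n)\ge n$ with $B_{j(n)}\le2\lambda_n\sigma_{j(n)}$. It satisfies
$$\sum_{i=n}^{j(n)-1}\sigma_i\le\lambda_n,\qquad F(v_{j(n)})\le m+2\lambda_n.$$
Since $x_j-v_j\to0$, (W) and the proof of (1) give $x_{j(n)}\rightharpoonup x^*$.

In case (b) this convergence is strong. The limit of $\|x_n-x^*\|$ is then zero.

In case (c), let $x$ be a weak cluster point of $(x_n)$. Since $x_{n+1}-u_n\to0$, we have $x\in\Omega\cap\overline{\operatorname{dom}g}$. Fix $p\in\Omega\cap\operatorname{dom}g$. Summing (3.4) from $n$ to $j(n)-1$ and using (3.3), we get
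$$\|x_{j(n)}-p\|^2\le\|x_n-p\|^2+o(1).$$
On the other hand, $\|x_{j(n)}-x^*\|^2-\|x_n-x^*\|^2\to0$. Subtracting gives $\limsup\langle x_{j(n)}-x_n,x^*-p\rangle\le0$. Hence $\langle x^*-x,x^*-p\rangle\le0$. By (c) we may let $p\to x$ in norm, and so $x=x^*$.

(3) Suppose $\alpha_n<\sigma_n$ infinitely often. Along these indices, take $\xi_n\to0$ as in the proof of Lemma 3.5(2). By (W), every $y\in H$ satisfies
$$F(y)\ge\liminf\big(F(v_n)+\langle\xi_n,y-v_n\rangle\big)\ge m.$$
This is (2.2), a contradiction. So $\alpha_n=\sigma_n$ for large $n$. For such $n$,
$$\sigma_n(F(u_n)-m)^++d(u_n)^2\le a_n,\qquad4\sigma_n(m-F(u_n))^+\le2ca_n+\varepsilon_n,$$
and both right sides are summable. □

By Lemma 2.2(2), every solvable problem admits a schedule satisfying (3.12). Choose a decreasing null sequence $\rho_i\le1$ with $\Phi(\rho_i)\le2^{-i}\rho_i$, and repeat $\rho_i$ exactly $\lceil1/\rho_i\rceil$ times. This schedule depends on $\Phi$. The two rules in the next theorem do not. Using the optimal value to control steps, as the first rule does, goes back to Polyak [17].

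**Theorem 3.7.** *Let $(x_n)$ be generated by Algorithm 3.3. Assume that $S\ne\emptyset$ and that (3.2) holds.*

1. *Suppose $m$ is known. Take any $\sigma_1>0$ and set*
$$\sigma_{n+1}=\begin{cases}\sigma_n/2&\text{if }2\sigma_n(m-F(u_n))>cr_n^2,\\ \sigma_n&\text{otherwise.}\end{cases}$$
*Then $(x_n)$ converges weakly to a point of $S$. Under (2.2), no halving occurs.*
2. *Suppose $\sigma_n\to0$, the sequence $(n\sigma_n)$ is nondecreasing and unbounded, and $(x_n)$ is bounded, as it is when $\Omega$ is bounded. Then every weak cluster point of $(x_n)$ lies in $S$.*

*Proof.* (1) Halving occurs exactly on the set $D=\{n:\varepsilon_n>0\}$, which is empty under (2.2). By Lemma 2.2(2),
$$\sum_{n\in D}\Phi(\sigma_n)\le\sum_{i\ge0}\Phi(2^{-i}\sigma_1)<\infty.$$
So Lemma 3.5(3) applies, and it suffices to verify (3.10). If $D$ is finite, then $\sigma_n$ is eventually constant and $k=N-1$ works.

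Let $D$ be infinite. For $j\in D$ we have $F(u_j)<m$ and
$$a_j=r_j^2<\frac2c\,\sigma_j(m-F(u_j)).$$
By (W), $m-F(u_j)\to0$ along $D$. Hence $B_j/\sigma_j\to0$ along $D$, by (3.8).

For large $N$, let $j$ be the largest element of $D$ below $N$. Then $j\to\infty$ as $N\to\infty$. Put $L=\sigma_1/\sigma_N$, which is an integer.

- If $N-j\le L$, take $k=j$. Then $(N-k)\sigma_k\le2\sigma_1$.
- If $N-j>L$, the trial step equals $\sigma_N$ on $W=\{N-L,\dots,N-1\}$, so $\sum_{k\in W}\sigma_k=\sigma_1$. Take $k\in W$ minimizing $B_k/\sigma_k$. Then $(N-k)\sigma_k\le\sigma_1$, and (3.11) applies.

These choices satisfy (3.10).

(2) By (3.5) and Lemma 2.2(2), $\varepsilon_n=o(\sigma_n)$. By (3.3), $E_n(\bar x)$ is bounded. Then (3.4) shows that $(r_n)$ is bounded, so $\zeta_n\to0$ by Lemma 3.5(2). Put $M=1+C_0c^{-1}\sup_{n\ge n_0}E_n(\bar x)$.

Fix $\Lambda>1$, and let $W_N=\{k:1\le(N-k)\sigma_N\le\Lambda\}$. For large $N$ this interval of integers lies in $[N/2,N-1]$, where $\sigma_k\le2\sigma_N$. The trial steps from $\min W_N$ to $N-1$ therefore sum to at most $2\Lambda$. Over this range, the sums of $\varepsilon_k$ and of $\sigma_k\zeta_k$ tend to zero.

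Summing (3.4) with $p=\bar x$ and using (3.8), we get $\sum_{k\in W_N}B_k\le M$ for large $N$. Also $\sum_{k\in W_N}(N-k)^{-1}\to\log\Lambda$, because $\sigma_N\to0$. Thus, for large $N$, some $k\in W_N$ satisfies
$$(N-k)B_k\le\rho:=\frac{2M}{\log\Lambda}.$$
For this $k$, the definition of $W_N$ and (3.9) give
$$F(v_k)-m\le B_k/\sigma_N\le\rho,\qquad\|x_N-v_k\|^2\le4\rho/c+o(1).$$
Let $x\in\Omega$ be a weak cluster point of $(x_N)$. Passing to a further subsequence along which these $v_k$ converge weakly, we find $v$ with $F(v)\le m+\rho$ and $\|x-v\|^2\le4\rho/c$. Now let $\Lambda\to\infty$. Lower semicontinuity gives $F(x)\le m$. □

**Corollary 3.8.** *Assume $S\ne\emptyset$ and (3.2), and let $\sigma>0$. The iterates of Algorithm 3.3 converge weakly to a solution of (2.1) in each of these cases.*

1. *Condition (2.2) holds and $\sigma_n=\sigma$.*
2. *$(H_\gamma)$ holds and $\sigma_n=\sigma n^{-a}$, where $1-\gamma/2<a\le1$.*
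3. *$\sigma_n=\sigma(1+\log n)/n$, and at least one of the following holds:*
   - *a multiplier exists;*
   - *$\dim H<\infty$ and $g,\Omega$ are semialgebraic;*
   - *$\Omega$ is bounded and the solution is unique.*

*Proof.* Each schedule is nonincreasing and nonsummable, with $(n\sigma_n)$ nondecreasing. The last alternative in (3) follows from Theorem 3.7(2). All other cases follow from Lemma 2.2(3)–(5) and Theorem 3.6(2a). □

Case (1) contains the convergence statement of [10, Theorem 3.4], because $\sum\theta_n<\infty$ implies $\beta_n\to0$. The bound in that theorem also follows. For $p\in\operatorname{argmin}_HF\cap\Omega$, (3.6) gives $\|x_{n+1}-p\|\le\|w_n-p\|$, and induction yields
$$\|x_{n+1}-p\|\le\max\{\|x_0-p\|,\|x_1-p\|\}\prod_{j=1}^n(1+2\beta_j).$$

## 4. Worked Examples and Sharpness

The examples in this section are analyzed exactly. In all of them $f=0$, so $\alpha_n=\sigma_n$. We take $\beta_n=0$.

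**Example 4.1 (trial steps that do not vanish).** In $\mathbb R^2$ let $g(s,t)=s^2/2+t^2$ and $\Omega=\{s+t=1\}$. The solution is $(2/3,1/3)$, and it has a multiplier. One iteration with trial step $\sigma$ is the contraction
$$U_\sigma(s,t)=P_\Omega\Big(\frac{s}{(1+\sigma)^2},\frac{t}{(1+2\sigma)^2}\Big).$$
Put $\chi(\sigma)=1-(1+\sigma)^{-2}$. A point of $\Omega$ is fixed exactly when $\chi(\sigma)s=\chi(2\sigma)t$. By strict concavity, $2\chi(\sigma)>\chi(2\sigma)$, so the solution is never a fixed point.

By continuity, the iterates cannot converge to the solution if $\lim\sigma_n>0$. For $\sigma_n=1$, the algorithm of [10] converges to $(32/59,27/59)$.

**Example 4.2 (an infinite duality gap).** We use a classical source of duality gaps. Let $\Omega=\mathbb R\times\{0\}$, and let $g(s,t)=-2\sqrt{st}$ for $s,t\ge0$, with $g=+\infty$ elsewhere. Then $m=0$ and $S=[0,\infty)\times\{0\}$. The dual value is $-\infty$, since $\inf_{s,t}\{g(s,t)+\lambda t\}=-\infty$ for every $\lambda$.

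Nevertheless, $(H_{1/2})$ holds at $\bar x=0$. By Corollary 3.8, Algorithm 3.3 converges to a solution for $\sigma_n=n^{-a}$ with $3/4<a\le1$.

Compare this with Davis–Yin splitting with any step $\alpha>0$. Here it is the Douglas–Rachford iteration
$$X_{n+1}=X_n+\operatorname{prox}_{\alpha g}(2P_\Omega X_n-X_n)-P_\Omega X_n.$$
Write $X_n=(s_n,\lambda_n)$ and take $s_1\ge0$. On the boundary of the quadrant, $g$ has subgradients only at the origin, and they have negative first coordinate. So $\operatorname{prox}_{\alpha g}(s_n,-\lambda_n)$ lies in the open quadrant whenever $s_n\ge0$. Its optimality conditions give $\lambda_{n+1}>0$ and
$$s_{n+1}=s_n+\frac{\alpha^2}{\lambda_{n+1}},\qquad\lambda_{n+1}=\lambda_n+\frac{\alpha^2s_{n+1}}{\lambda_{n+1}^2}.$$
Both sequences increase. If $(s_n)$ were bounded, the second equation would give $\lambda_n=O(n)$, and the first would then force $s_n\to\infty$. Hence the primal iterates $P_\Omega X_n=(s_n,0)$ diverge to infinity.

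**Theorem 4.3.** *Let $0<\gamma<1$, let $(\sigma_n)$ be positive and nonincreasing, and let $\beta_n=0$. The following are equivalent.*

1. *For every finite-dimensional problem satisfying $(H_\gamma)$ and every starting point, the iterates of Algorithm 3.3 converge to a solution.*
2. *$\sum\sigma_n=\infty$ and $\sum\sigma_n^{2/(2-\gamma)}<\infty$.*

*Proof.* Lemma 2.2(4) and Theorem 3.6(2b) show that (2) implies (1). Suppose now that (2) fails.

If $\sum\sigma_n<\infty$, take $H=\Omega=\mathbb R$, $g=|\cdot|$ and $x_1>2\sum\sigma_n$. The iterates then have a positive limit, which is not a solution. If $\lim\sigma_n>0$, use Example 4.1, noting that $(H_1)$ implies $(H_\gamma)$.

It remains to treat $\sigma_n\to0$ with $\sum\sigma_n^{2/(2-\gamma)}=\infty$. Put $q=\gamma/(1-\gamma)$ and $\Omega=[-1,1]\times\{0\}$. For signs $e_j\in\{-1,1\}$ to be chosen, define
$$g(s,t)=-\inf_{j\in\mathbb Z}\big\{2^jt+2^{-qj}(2+e_js)\big\}\quad\text{for }|s|\le1,$$
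and $g=+\infty$ for $|s|>1$. This function is convex and lower semicontinuous. It vanishes on $\Omega$ and is infinite for $t<0$.

Let $t>0$ and $|s|\le1$. Every term in the infimum is at least $\max\{2^jt,2^{-qj}\}\ge t^\gamma$. The term with $2^j\le t^{\gamma-1}<2^{j+1}$ is at most $Kt^\gamma$, where $K=1+3\cdot2^q$. Thus
$$t^\gamma\le-g(s,t)\le Kt^\gamma.$$
So $(H_\gamma)$ holds, and $g$ has no subgradient on $\Omega$. The infimum is attained, and every index attaining it satisfies
$$K^{-1/q}t^{\gamma-1}\le2^j\le Kt^{\gamma-1}.\tag{4.1}$$

Hence any point $(s',t')=\operatorname{prox}_{\sigma g}(s,t)$ has $t'>0$. Near it, $g$ is a maximum of finitely many affine functions plus the indicator of the strip $|s|\le1$. The optimality condition reads
$$t'=t+\sigma\sum_j\pi_j2^j,\qquad s'=P_{[-1,1]}\Big(s+\sigma\sum_j\pi_je_j2^{-qj}\Big),\tag{4.2}$$
where $(\pi_j)$ is a probability vector on the indices attaining the infimum at $(s',t')$.

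Start from $x_0=x_1=0$. Let $t'$ and $t''$ be the second coordinates of $y_n$ and $z_n$. We write $\asymp$ for equality up to positive factors that are bounded above and below in terms of $\gamma$ alone. Since $x_n\in\Omega$, (4.1) and (4.2) give
$$t'\asymp\sigma_n(t')^{\gamma-1},\qquad t'\le t''\le t'+K\sigma_n(t')^{\gamma-1}.$$
Therefore $t'\asymp t''\asymp\sigma_n^{1/(2-\gamma)}$. So there is $C\ge2$, depending only on $\gamma$, such that iteration $n$ uses only indices in
$$J_n=\{j\in\mathbb Z:\ C^{-1}\le2^j\sigma_n^{(1-\gamma)/(2-\gamma)}\le C\}.$$
These sets are finite and do not depend on the signs, and $\min J_n\to\infty$. For $j\in J_n$ we have $\sigma_n2^{-qj}\ge C^{-q}\sigma_n^{2/(2-\gamma)}$.

We can therefore choose finite intervals of integers $I_1<I_2<\cdots$ such that the sets $\bigcup_{n\in I_k}J_n$ are pairwise disjoint and
$$C^{-q}\sum_{n\in I_k}\sigma_n^{2/(2-\gamma)}\ge2\qquad\text{for every }k.$$
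Put $e_j=(-1)^k$ on the $k$-th of these sets, and $e_j=1$ elsewhere.

By (4.2), each iteration $n\in I_k$ moves the first coordinate towards $(-1)^k$ by at least $C^{-q}\sigma_n^{2/(2-\gamma)}$, or ends at that endpoint. The projection leaves this coordinate unchanged. So the iterate following $I_k$ is $((-1)^k,0)$, and $(x_n)$ diverges. □

## 5. Discussion in Real-World Application

The constrained brick classifiers in [10], called M3 and M4 there, combine a least-squares loss with an $\ell_1$ or squared $\ell_2$ penalty and a norm ball, which we take to be closed. The theorem of [10] covers them only when the ball contains an unconstrained minimizer.

In these models $g$ is finite everywhere, so a multiplier exists. Under (3.2), Corollary 3.8 gives convergence to a constrained minimizer for every radius, with $\sigma_n=\sigma n^{-a}$ and $1/2<a\le1$. When the constraint is active, Theorem 3.6(3) shows that backtracking eventually stops. We have not run experiments on the brick data and make no claim about classification accuracy.

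Decreasing steps can be slow. If a multiplier exists and $\nabla f$ is Lipschitz, a fixed-step method such as [11] may well be faster. The advantage of the present results is that they hold without either property.

## 6. Conclusion

We extended [10, Theorem 3.4] to active constraints, removed the lower bound on the accepted steps, and replaced summable inertia by the bound (3.2). Under (3.12) the averages converge weakly to a solution, and so do the iterates under any one of conditions (a)–(c). Neither a multiplier nor strong duality is needed. With a known optimal value and the halving rule, solvability suffices for weak convergence in every Hilbert space.

Without inertia, the step conditions are exact for the finite-dimensional Hölder classes with $0<\gamma<1$. We do not claim that they are necessary for $\gamma=1$, or that the inertia bound is optimal. We have also not decided whether conditions (a)–(c) can be omitted from Theorem 3.6.

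## References

[1] Alvarez, F.; Attouch, H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **9** (2001), 3–11.

[2] Attouch, H.; Cabot, A. Convergence rates of inertial forward-backward algorithms. *SIAM J. Optim.* **28** (2018), 849–874.

[3] Attouch, H.; Cabot, A.; Czarnecki, M.-O. Asymptotic behavior of nonautonomous monotone and subgradient evolution equations. *Trans. Amer. Math. Soc.* **370** (2018), 755–790.

[4] Attouch, H.; Czarnecki, M.-O.; Peypouquet, J. Prox-penalization and splitting methods for constrained variational problems. *SIAM J. Optim.* **21** (2011), 149–173.

[5] Bauschke, H. H.; Moursi, W. M. Understanding FISTA's weak convergence: A step-by-step introduction to the 2025 milestone. arXiv:2601.15398 (2026).

[6] Bello Cruz, J. Y.; Nghia, T. T. A. On the convergence of the forward-backward splitting method with linesearches. *Optim. Methods Softw.* **31** (2016), 1209–1238.

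[7] Bochnak, J.; Coste, M.; Roy, M.-F. *Real Algebraic Geometry*. Springer, Berlin, 1998.

[8] Boţ, R. I.; Chenchene, E.; Csetnek, E. R.; Hulett, D. A. Accelerating diagonal methods for bilevel optimization: Unified convergence via continuous-time dynamics. arXiv:2505.14389 (2025).

[9] Cabot, A. Proximal point algorithm controlled by a slowly vanishing term: Applications to hierarchical minimization. *SIAM J. Optim.* **15** (2005), 555–572.

[10] Cholamjiak, W.; Lawanwadeekul, S.; Kankam, K.; Cholamjiak, P.; Jun-on, N. Classifying compressive strength of clay bricks using an inertial projected forward-backward algorithm. *Carpathian J. Math.* **42** (2026), no. 2, 267–286.

[11] Davis, D.; Yin, W. A three-operator splitting scheme and its optimization applications. *Set-Valued Var. Anal.* **25** (2017), 829–858.

[12] Johnstone, P. R.; Eckstein, J. Projective splitting with forward steps only requires continuity. *Optim. Lett.* **14** (2020), 229–247.

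[13] Kankam, K.; Pholasa, N.; Cholamjiak, P. On convergence and complexity of the modified forward-backward method involving new linesearches for convex minimization. *Math. Methods Appl. Sci.* **42** (2019), 1352–1362.

[14] Lin, J.; Rosasco, L.; Villa, S.; Zhou, D.-X. Modified Fejér sequences and applications. *Comput. Optim. Appl.* **71** (2018), 95–113.

[15] Passty, G. B. Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. *J. Math. Anal. Appl.* **72** (1979), 383–390.

[16] Pedregosa, F.; Gidel, G. Adaptive three operator splitting. *Proc. 35th International Conference on Machine Learning*, 2018.

[17] Polyak, B. T. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.* **9** (1969), no. 3, 14–29.

[18] Ryu, E. K.; Liu, Y.; Yin, W. Douglas–Rachford splitting and ADMM for pathological convex optimization. *Comput. Optim. Appl.* **74** (2019), 747–778.

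[19] Salzo, S. The variable metric forward-backward splitting algorithm under mild differentiability assumptions. *SIAM J. Optim.* **27** (2017), 2153–2181.

[20] Shamir, O.; Zhang, T. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *Proc. 30th International Conference on Machine Learning*, 2013.
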